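\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\D}{\mathcal D}
\newcommand{\Val}{\mathcal R^\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\AltReg}{\operatorname{Reg}_{\mathrm{Alt}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No Free Matrix Lunch:\\ Optimal Alternating Regret over Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

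\begin{document}
\maketitle

\begin{abstract}
Regret bounds for $d$ experts usually extend to $d\times d$ density matrices at no cost. Warmuth [COLT 2007] called this a \emph{free matrix lunch} and asked when it occurs. We show that it can fail exponentially, even for linear losses with full information. The optimal alternating regret for $d$ experts was recently shown to be $\Theta(\log d)$ [Tao and Zheng, 2026; Zhang, 2026]. We prove that over density matrices and long horizons it is $\Theta(\sqrt d)$, and that losses of rank two suffice for the lower bound.

More generally, we determine the minimax alternating regret over density matrices for every dimension $d\ge2$ and every horizon $T$:
\[
\Theta\left(\min\left\{T,\ \sqrt d,\ T^{1/3}\left(\frac{\log d}{\log(2+T/\log d)}\right)^{2/3}\right\}\right).
\]
Thus the $T^{1/3}$ rate, which turned out to be avoidable for experts, is optimal for matrices when $T^{2/3}\le d\le T^{O(1)}$. As a corollary, every Hessian-stable smoothing of the smallest eigenvalue has error $\Omega(\sqrt d)$, whereas error $O(\log d)$ suffices for the smallest coordinate of a vector.
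\end{abstract}

\tableofcontents

\section{Introduction}
This paper studies the matrix version of the expert problem. Let $\Sym_d$ be the space of $d\times d$ real symmetric or complex Hermitian matrices; all our results hold in both cases. Write $\ip AB=\tr(AB)$, and let $\|\cdot\|$ be the operator norm. In round $t\in[T]$, a learner picks a density matrix $X_t$ from the \emph{spectraplex}
\[
\D_d:=\{X\in\Sym_d: X\succeq0,\ \tr X=1\}.
\]
An adversary then reveals a loss matrix $C_t\in\Sym_d$ with $\|C_t\|\le1$. When the losses are diagonal, this is the usual problem with $d$ experts.

\paragraph{The free matrix lunch.}
A matrix learner has to find the right eigenvectors as well as the right eigenvalues. Even so, matrix multiplicative weights has the same $O(\sqrt{T\log d})$ regret as Hedge \cite{TRW05,WK06,AK07}. Similar coincidences hold for online PCA \cite{NKW13}, for the prediction of dyads \cite{KKW11}, and for comparator-dependent bounds \cite{GLWZ25}. In a COLT 2007 open problem, Warmuth \cite{W07} named this phenomenon the \emph{free matrix lunch} and asked when it holds.

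Polynomial gaps are known for nonlinear losses and for partial feedback. With logarithmic loss, the dependence on the dimension rises from $d$ to essentially $d^2$ \cite{LT26}. With bandit feedback, the regret rises from $O(\sqrt{dT})$ to $\widetilde\Omega(d\sqrt T)$ \cite{KN19}. In both examples the vector problem already costs a power of $d$. Neither concerns the bounds for which matrix multiplicative weights is mainly used: those that are logarithmic in $d$, for linear losses with full information.

\paragraph{Alternating regret.}
A new bound of this kind has recently come from the study of two players who update in turn \cite{WTP22,CCK23,HLLZ25}. Each action is then charged for both the previous loss and the current one. Put $C_0:=0$, $G_t:=C_{t-1}+C_t$ and $L_t:=\sum_{s\le t}G_s$, and define
\[
\AltReg^T:=\sum_{t=1}^T\ip{G_t}{X_t}-\min_{X\in\D_d}\ip{L_T}{X}
=\sum_{t=1}^T\ip{G_t}{X_t}-\lmin(L_T). \tag{alternating regret}
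\]
Since $C_t=\sum_{s\le t}(-1)^{t-s}G_s$, this is also the \emph{ordinary} regret on the losses $G_t$, under the basis-independent promise that $\|\sum_{s\le t}(-1)^sG_s\|\le1$ for all $t$.

For experts, Hedge has alternating regret $O(T^{1/3}\log^{2/3}d)$ \cite{WTP22,HLLZ25}. Tao and Zheng \cite{TZ26} and, independently, Zhang \cite{Z26} removed the dependence on $T$ and showed that the optimal rate is $\Theta(\log d)$. They do not treat matrices. Their bounds for general convex sets give $O(d^2\log(1+T/d^2))$ on $\D_d$, while diagonal losses give a lower bound of only $\Omega(\log d)$. This suggests a concrete form of Warmuth's question:
\begin{center}
\emph{for linear losses with full information, is the matrix lunch always free,\\ at least up to a power of $\log d$?}
\end{center}

\subsection{Our results}
The answer is no, and for alternating regret we compute the cost up to constants. Let $\Val(d,T)$ be the infimum, over possibly randomized algorithms, of the largest expected alternating regret on a loss sequence of length $T$. Our algorithms are deterministic, so their guarantees also hold against adaptive adversaries. Our lower bounds use oblivious adversaries.

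\subsubsection{Optimal alternating regret over the spectraplex}

\paragraph{Long horizons.}
The regret remains bounded in $T$, but $\log d$ becomes $\sqrt d$.

\begin{theorem}[Exponential separation]\label{thm:main}
Let $d\ge2$. \Cref{alg:main} with the function \eqref{eq:resolvent} has $\AltReg^T\le40\sqrt d$ for all $T$ and all loss sequences. Conversely, if $T\ge9d^{3/2}$, then every algorithm has expected alternating regret at least $\sqrt d/18$ on some fixed sequence of real loss matrices of rank at most two.
\end{theorem}

So a learner that chooses distributions over $n$ bits pays $\Theta(n)$, while one that chooses states of $n$ qubits pays $\Theta(2^{n/2})$. Replacing each $C_t$, $t\ge1$, by $(I+C_t)/2$ halves the regret. The separation therefore also holds for losses with eigenvalues in $[0,1]$, the convention of \cite{WK06}.

\paragraph{All horizons.}
Our second result gives the whole tradeoff between $d$ and $T$.

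\begin{theorem}[Minimax rate]\label{thm:rate}
For all $d\ge2$ and $T\ge1$, with absolute implied constants,
\[
\Val(d,T)=\Theta\bigl(\min\{T,\sqrt d,B\}\bigr),
\qquad\text{where}\qquad
B:=T^{1/3}\left(\frac{\log d}{\log(2+T/\log d)}\right)^{2/3}.
\]
\end{theorem}

The corresponding rate for experts is $\Theta(\min\{T,\log d\})$ \cite{TZ26,Z26}. Hence the ratio between the matrix and vector rates is bounded exactly when $\min\{d,T/\log d\}$ is bounded. For each fixed $k$, the matrix rate is $\Theta(T^{1/3})$ throughout the range $T^{2/3}\le d\le T^k$.

\subsubsection{Smoothing the smallest eigenvalue}
For a concave $C^2$ function $F$, define the curvature
\[
H_L[G]:=-\frac{\mathrm d^2}{\mathrm ds^2}F(L+sG)\Big|_{s=0}\ \ge0 .
\]
Call $F$ \emph{Hessian-stable} if $H_L[G]\le\frac43H_{L'}[G]$ for all $G$ whenever $\|L-L'\|\le1$. On $\R^d$ with the $\ell_\infty$ norm, the function $-8\log\sum_ie^{-x_i/8}$ is Hessian-stable and lies within $8\log d$ of $\min_ix_i$. Stability of this kind underlies fast Newton-type methods \cite{KSJ18}, including methods for $\ell_\infty$ regression \cite{CJJ20}. No function of matrices can play the same role.

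\begin{corollary}[Stable smoothing costs $\sqrt d$]\label{cor:smoothing}
Let $d\ge2$. Every concave Hessian-stable $C^2$ function $F:\Sym_d\to\R$ satisfies $\sup_L|F(L)-\lmin(L)|\ge\sqrt d/36-1$. Some such function has error at most $40\sqrt d$.
\end{corollary}

\subsection{Further related works}
Our upper bounds build on the main idea of Tao and Zheng \cite{TZ26}. They add to the Hedge potential a term that is even in the most recent loss. Its curvature cancels that of Hedge along the segment from $c_{t-1}$ to $-c_t$, and a first-order condition at the known endpoint determines the action. Their term is a centered square. Zhang \cite{Z26} uses a variance, and we parametrize the segment as in that paper. We use a symmetric second difference instead, which makes sense without commutativity. Potentials with this directional curvature are close relatives of Burkholder's zigzag-concave functions \cite{B81}, which Foster, Rakhlin and Sridharan \cite{FRS17} brought to online learning.

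The function \eqref{eq:resolvent} comes from the barrier method of Batson, Spielman and Srivastava \cite{BSS12}. It is dual to the $\ell_{1/2}$ regularizer of Allen-Zhu, Liao and Orecchia \cite{ALO15}. The matrix in \Cref{lem:filter} is a double operator integral \cite{BS03}; Hastings \cite{H07} uses related Fourier filters to compare Gibbs states.

Our lower bound rotates a comparator from block to block, as do the constructions for convex losses on the disc in \cite{TZ26,Z26}. It spends one fresh coordinate per block, as does the $\sqrt d$ lower bound for convex body chasing \cite{FL93}. The new ingredient is a cheap way to return an off-diagonal loss to zero (\Cref{lem:block}).

\section{An $O(\sqrt d)$ upper bound over the spectraplex}\label{sec:upper}
We reduce alternating regret to the construction of a stable approximation of $\lmin$. Throughout, $\|\cdot\|_p$ is the Schatten $p$-norm, and $Y=Y_+-Y_-$ is the decomposition of $Y\in\Sym_d$ into positive and negative parts.

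\begin{definition}[Stable soft minimum]\label{def:stable}
A \emph{soft minimum} is a concave $C^2$ function $F:\Sym_d\to\R$ whose gradient $P_L:=\nabla F(L)$ always lies in $\D_d$. Its \emph{range} is
\[
\Delta(F):=\sup_L\{F(L)-F(0)-\lmin(L)\}.
\]
It is \emph{$\varepsilon$-stable} if the following hold whenever $\|L-L'\|\le1$:
\begin{itemize}
\item[(S1)] $2P_{L'}\preceq3P_L+E$ for some $E\succeq0$ with $\tr E\le\varepsilon$;
\item[(S2)] $3H_L[G]\le4H_{L'}[G]+\varepsilon\|G\|^2$ for all $G\in\Sym_d$.
\end{itemize}
\end{definition}

\subsection{The extrapolated soft-minimum algorithm}
\Cref{alg:main} evaluates the gradient of $F$ with and without the latest loss, and extrapolates in the direction of the change.

\begin{algorithm}[H]
\caption{Extrapolated soft minimum}\label{alg:main}
\begin{algorithmic}[1]
\State Input: a soft minimum $F$. Set $L_0=C_0=0$.
\For{$t=1,2,\ldots$}
\State Compute $Y_t=3\nabla F(L_{t-1})-2\nabla F(L_{t-1}-C_{t-1})$.
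\State Play $X_t=(Y_t)_+/\tr(Y_t)_+$.
\State Receive $C_t$ and set $L_t=L_{t-1}+C_{t-1}+C_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feasible}
If $F$ is $\varepsilon$-stable, then $X_t\in\D_d$ and $\|X_t-Y_t\|_1\le2\varepsilon$.
\end{lemma}
\begin{proof}
Let $\nu:=\tr(Y_t)_-$. Since $\tr Y_t=1$, we have $\tr(Y_t)_+=1+\nu>0$. So $X_t\in\D_d$, and $X_t-Y_t=(Y_t)_--\frac{\nu}{1+\nu}(Y_t)_+$ has trace norm $2\nu$. Property (S1) gives $Y_t\succeq-E$. If $\Pi$ projects onto the negative eigenspaces of $Y_t$, then $\nu=-\tr(\Pi Y_t)\le\tr(\Pi E)\le\varepsilon$.
\end{proof}

\subsection{A potential proof of the regret bound}

\paragraph{Potential function.}
We correct $F$ by its symmetric second difference in the direction of the latest loss:
\[
\Psi(L,C):=F(L)+\bigl(2F(L)-F(L+C)-F(L-C)\bigr),
\qquad
\Phi_t:=\sum_{s=1}^t\ip{G_s}{X_s}-\Psi(L_t,C_t).
\]
Note that $\Psi(L,C)=\Psi(L,-C)$ and $\Phi_0=-F(0)$.

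\begin{theorem}[Regret from stability]\label{thm:potential}
If $F$ is an $\varepsilon$-stable soft minimum, then $\Phi_t\le\Phi_{t-1}+6\varepsilon$ for all $t\ge1$. Consequently, \Cref{alg:main} satisfies
\[
\AltReg^T\le\Delta(F)+2+6\varepsilon T .
\]
\end{theorem}
\begin{proof}
For $s\in[0,1]$, put
\[
L(s):=L_{t-1}+sG_t,\qquad C(s):=C_{t-1}-sG_t=(1-s)C_{t-1}-sC_t,
\]
and let $\psi(s):=\Psi(L(s),C(s))$. Then $\|C(s)\|\le1$. The endpoint values are $\psi(0)=\Psi(L_{t-1},C_{t-1})$ and $\psi(1)=\Psi(L_t,-C_t)=\Psi(L_t,C_t)$.

Along this path $L(s)+C(s)$ is constant, and $L(s)-C(s)$ has velocity $2G_t$. Therefore
\[
\psi'(0)=\ip{G_t}{Y_t},
\qquad
\psi''(s)=-3H_{L(s)}[G_t]+4H_{L(s)-C(s)}[G_t]\ge-4\varepsilon,
\]
where the inequality uses (S2) and $\|G_t\|\le2$. By Taylor's theorem and \Cref{lem:feasible},
\[
\psi(1)-\psi(0)\ge\ip{G_t}{Y_t}-2\varepsilon\ge\ip{G_t}{X_t}-6\varepsilon .
\]
This is the first claim.

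The gradients of $F$ have trace norm one, so $F$ is $1$-Lipschitz in the operator norm. Hence $\Psi(L_T,C_T)\le F(L_T)+2$. Summing the first claim over $t$ gives
\[
\sum_{t=1}^T\ip{G_t}{X_t}\le F(L_T)-F(0)+2+6\varepsilon T\le\lmin(L_T)+\Delta(F)+2+6\varepsilon T.\qedhere
\]
\end{proof}

\subsection{An exactly stable soft minimum}
With $r:=20$, define
\begin{equation}\label{eq:resolvent}
F(L):=\max_{\tau<\lmin(L)}\bigl\{\tau-r^2\tr(L-\tau I)^{-1}\bigr\}.
\end{equation}
Computing its gradient takes one eigendecomposition and the solution of one monotone scalar equation.

\begin{lemma}\label{lem:resolvent}
The function \eqref{eq:resolvent} is a $0$-stable soft minimum, and
\[
\lmin(L)-40\sqrt d\le F(L)\le\lmin(L)-40\qquad\text{for all }L.
\]
\end{lemma}
\begin{proof}
Write $f(L,\tau)$ for the objective. It has $\partial_\tau^2f<0$ and tends to $-\infty$ at both ends of the interval. So there is a unique maximizer $\tau(L)$, which is smooth in $L$ by the implicit function theorem. With $M:=L-\tau(L)I$, the optimality condition reads $r^2\tr M^{-2}=1$. Thus
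\[
P_L=r^2M^{-2}\in\D_d\qquad\text{and}\qquad M\succeq rI .
\]
The second derivative of $F$ in direction $G$ is the maximum, over $\theta\in\R$, of the second derivative of $f$ in direction $(G,\theta)$. This is the Schur complement formula for a partial maximum, and it gives
\begin{equation}\label{eq:resolvent-hessian}
H_L[G]=2r^2\min_{\theta\in\R}\tr\bigl(M^{-2}(G-\theta I)M^{-1}(G-\theta I)\bigr)\ge0 .
\end{equation}
Hence $F$ is a soft minimum.

Let $\|L-L'\|\le1$ and $M':=L'-\tau(L')I$. We have $L'-(\tau(L)-1)I\succeq M$, so Weyl's inequality gives $r^2\tr(L'-(\tau(L)-1)I)^{-2}\le1$. It follows that $\tau(L')\ge\tau(L)-1$. By symmetry $|\tau(L)-\tau(L')|\le1$, and so $\|M-M'\|\le2$.

Since $M\succeq20I$, we obtain $M'\preceq1.1M$. We also obtain $\|M'x\|\le1.1\|Mx\|$ for every vector $x$, which means $(M')^2\preceq1.1^2M^2$. Inversion reverses the semidefinite order, so
\[
M^{-1}\preceq1.1\,(M')^{-1},\qquad M^{-2}\preceq1.1^2(M')^{-2}.
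\]
The same holds with $M$ and $M'$ exchanged. In particular $2P_{L'}\preceq2.42P_L$, which proves (S1) with $E=0$. For Hermitian $Z$, the quantity $\tr(UZVZ)$ is monotone in each of $U,V\succeq0$. Thus \eqref{eq:resolvent-hessian} yields $H_L[G]\le1.1^3H_{L'}[G]$. As $1.1^3<4/3$, this proves (S2).

Finally, with $x:=\lmin(L)-\tau>0$,
\[
\lmin(L)-x-r^2d/x\ \le\ f(L,\tau)\ \le\ \lmin(L)-x-r^2/x .
\]
Maximizing over $x$ gives the two bounds on $F$.
\end{proof}

\begin{proof}[Proof of the upper bound in \Cref{thm:main}]
By \Cref{lem:resolvent}, $\Delta(F)\le40\sqrt d-40$. Apply \Cref{thm:potential} with $\varepsilon=0$.
\end{proof}

\section{Alternating regret in high dimension}\label{sec:entropy}
When $d$ is large compared with $T$, we run \Cref{alg:main} with
\[
F_\eta(L):=-\frac1\eta\log\tr e^{-\eta L},\qquad P_L=\frac{e^{-\eta L}}{\tr e^{-\eta L}} .
\]
Since $F_\eta\le\lmin$ and $F_\eta(0)=-(\log d)/\eta$, its range is at most $(\log d)/\eta$.

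For a positive definite $P\in\D_d$, define a norm on $d\times d$ matrices by
\[
\|A\|_P^2:=\int_0^1\bigl\|P^{a/2}AP^{(1-a)/2}\bigr\|_2^2\dd a .
\]
H\"older's inequality for Schatten norms, with exponents $2/a$, $\infty$ and $2/(1-a)$, shows that $\|A\|_P\le\|A\|$. With $P=P_L$, Duhamel's formula for the derivative of the matrix exponential gives
\begin{equation}\label{eq:entropy-hessian}
H_L[G]=\eta\left(\int_0^1\tr(P^aGP^{1-a}G)\dd a-\ip PG^2\right)=\eta\min_{\theta\in\R}\|G-\theta I\|_P^2 ,
\end{equation}
and the minimum is attained at $\theta=\ip PG$. In particular, $F_\eta$ is a soft minimum.

\subsection{Approximate stability of matrix exponential weights}
The function $F_\eta$ is not $0$-stable for any $\eta>0$. To see this, take $L=\left(\begin{smallmatrix}0&0\\0&g\end{smallmatrix}\right)$ and $L'=\left(\begin{smallmatrix}0&1\\1&g\end{smallmatrix}\right)$ with $g\to\infty$. The lower right entry of $P_L$ is at most $e^{-\eta g}$. That of $P_{L'}$ is of order $g^{-2}$, because the bottom eigenvector has turned by an angle of order $1/g$.

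The next lemma absorbs all such rotations into one matrix close to the identity. It is proved in \Cref{app:filter}.

\begin{lemma}[Approximate intertwining]\label{lem:filter}
There is an absolute constant $\kappa$ with the following property. If $\|L-L'\|\le1$ and $r>0$, then there is a matrix $K$, real if $L$ and $L'$ are real, such that
\[
\bigl\|e^{sL'}Ke^{-sL}-I\bigr\|\le\kappa\,e^{2|s|r}/r\qquad\text{for all }s\in\R .
\]
\end{lemma}

\begin{lemma}\label{lem:entropy}
There are absolute constants $c$ and $r_0\ge2$ such that, for every $r\ge r_0$, the function $F_\eta$ with $\eta=(\log r)/(2r)$ is $(c/r^2)$-stable.
\end{lemma}
\begin{proof}
Let $\|L-L'\|\le1$, and take $K$ from \Cref{lem:filter}. Write $P:=P_L$, $P':=P_{L'}$, $z:=\tr e^{-\eta L}$ and $z':=\tr e^{-\eta L'}$. By Weyl's inequality, $z'/z\le e^\eta$. For $0\le a\le1/2$,
\begin{equation}\label{eq:intertwine}
KP^a=(P')^aW_a,\qquad\text{where}\qquad W_a:=(z'/z)^a\,e^{a\eta L'}Ke^{-a\eta L}.
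\end{equation}
Since $e^{\eta r}=\sqrt r$, \Cref{lem:filter} gives $\|W_a\|\le e^{\eta/2}(1+\kappa/\sqrt r)$. It also gives $\|K-I\|\le\kappa/r$. Choose $r_0$ so that every $r\ge r_0$ has $e^{\eta/2}(1+\kappa/\sqrt r)\le1.01$, $\kappa/r\le1$ and $\eta\le1$.

\emph{Proof of (S1).} By \eqref{eq:intertwine} with $a=1/2$, we have $KPK^*\preceq1.01^2P'$. Apply the inequality $(U+V)(U+V)^*\preceq\frac54UU^*+5VV^*$ to $U=KP^{1/2}$ and $V=(I-K)P^{1/2}$. This yields
\[
2P\preceq3P'+10(I-K)P(I-K)^* .
\]
The last term has trace at most $10\kappa^2/r^2$. Exchanging the roles of $L$ and $L'$ gives (S1).

\emph{Proof of (S2).} Let $A:=G-\ip{P'}GI$, so that $\|A\|\le2\|G\|$. By \eqref{eq:entropy-hessian},
\[
H_{L'}[G]=\eta\|A\|_{P'}^2\qquad\text{and}\qquad H_L[G]\le\eta\|A\|_P^2 .
\]
For $a\in[0,1]$, identity \eqref{eq:intertwine} gives
\[
P^{a/2}K^*AKP^{(1-a)/2}=W_{a/2}^*\,(P')^{a/2}A(P')^{(1-a)/2}\,W_{(1-a)/2}.
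\]
Hence $\|K^*AK\|_P\le1.01^2\|A\|_{P'}$. In addition,
\[
\|A-K^*AK\|_P\le\|A-K^*AK\|\le(1+\|K\|)\,\|K-I\|\,\|A\|\le6\kappa\|G\|/r .
\]
The triangle inequality and $(x+y)^2\le\frac54x^2+5y^2$ now give
\[
\|A\|_P^2\le\tfrac54\cdot1.01^4\,\|A\|_{P'}^2+180\kappa^2\|G\|^2/r^2 .
\]
Multiply by $3\eta$ and use $\frac54\cdot1.01^4<\frac43$. Both properties hold with $c=540\kappa^2$.
\end{proof}

\subsection{A horizon-dependent regret bound}
\Cref{thm:potential} and \Cref{lem:entropy} together give the following bound. We choose $r$ in \Cref{app:rate}.

\begin{theorem}\label{thm:high}
For $r\ge r_0$ and $\eta=(\log r)/(2r)$, \Cref{alg:main} with $F_\eta$ satisfies
\[
\AltReg^T\le\frac{2r\log d}{\log r}+\frac{6cT}{r^2}+2 .
\]
\end{theorem}

\section{Matching lower bounds over the spectraplex}\label{sec:lower}
We first force regret $\Omega(q)$ using $q^2+1$ dimensions and $O(q^3)$ rounds. Tensor products of this construction then cover the remaining values of $d$ and $T$.

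\begin{definition}[Hard sequence]\label{def:hard}
A finitely supported random loss sequence $C_1,\ldots,C_T$ is \emph{hard with gap $g$} if $C_T=0$ and there are deterministic numbers $\delta_t\ge0$ such that, with probability one,
\[
\E[G_t\mid C_1,\ldots,C_{t-1}]\succeq-\delta_tI\quad\text{for all }t,
\qquad\text{and}\qquad
\lmin(L_T)\le-\sum_{t=1}^T\delta_t-g .
\]
\end{definition}

The action $X_t$ depends only on past losses and on independent private randomness. So every algorithm has $\E\ip{G_t}{X_t}\ge-\delta_t$ on a hard sequence, and hence $\E[\AltReg^T]\ge g$. Some fixed realization then forces the same expected regret. A hard sequence keeps its gap if we append rounds with zero loss, or pad every matrix with zero rows and columns.

\subsection{An $\Omega(\sqrt d)$ lower bound}

\begin{theorem}\label{thm:lower}
For every integer $q\ge1$, there is a hard sequence with gap $q/9$ in dimension $q^2+1$. It has length at most $9q^3$, and its losses are real and of rank at most two.
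\end{theorem}

\paragraph{Proof overview.}
The adversary keeps a unit vector $v$ as its comparator. A block starts with a random off-diagonal loss that couples $v$ to a fresh coordinate. In expectation the learner gains nothing from this round. The comparator gains order $\alpha$ by turning through an angle $\alpha$ in the right direction.

Before the next block, the adversary brings this loss back to zero. Doing so in one step would hand the learner a known effective loss with a negative eigenvalue of constant size. The adversary therefore lets the loss oscillate and decay over about $2n$ rounds, while it penalizes the direction orthogonal to the new comparator. In the presence of the penalty, an off-diagonal term of size $1/n$ is worth only $O(1/n^2)$ per round to the learner. For $n$ of order $1/\alpha$, each block contributes regret of order $\alpha$.

Each later rotation multiplies the comparator's earlier gains by $\cos^2\alpha$. We can thus afford order $\alpha^{-2}$ blocks, and as many dimensions, for a total regret of order $1/\alpha$.

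\paragraph{One block.}
Fix orthonormal real vectors $v,e$, a sign $\sigma\in\{\pm1\}$, an angle $\alpha\in(0,\pi/4)$ and an integer $n\ge1$. Define
\[
v':=\cos\alpha\;v-\sigma\sin\alpha\;e,\qquad
w:=\sigma\sin\alpha\;v+\cos\alpha\;e,\qquad
Z:=\sigma(ve^\top+ev^\top).
\]
The block follows a zero loss and consists of the $2n+1$ losses
\begin{align*}
C_{2k+1}&:=\tfrac12\bigl(1-\tfrac kn\bigr)Z &&(0\le k\le n),\\
C_{2k}&:=\tfrac12ww^\top-\tfrac12\bigl(1-\tfrac kn\bigr)Z &&(1\le k\le n).
\end{align*}
They have norm at most one and vanish on the orthogonal complement of $\operatorname{span}\{v,e\}$. The last of them is zero.

\begin{lemma}[Properties of one block]\label{lem:block}
We have $G_1=Z/2$. For $1\le k\le n$,
\[
G_{2k}\succeq-\frac1{2n}\Bigl(\sin2\alpha+\frac1n\Bigr)I
\qquad\text{and}\qquad G_{2k+1}\succeq0 .
\]
The total $S:=\sum_{t=1}^{2n+1}G_t$ satisfies $(v')^\top Sv'=-\sin2\alpha$.
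\end{lemma}
\begin{proof}
Adding consecutive losses gives
\[
G_1=\tfrac12Z,\qquad G_{2k}=\tfrac12\bigl(ww^\top+Z/n\bigr),\qquad G_{2k+1}=\tfrac12ww^\top .
\]
Thus $S=Z+n\,ww^\top$. The vectors $v',w$ form an orthonormal basis of $\operatorname{span}\{v,e\}$, and
\[
(v')^\top Zv'=-\sin2\alpha,\qquad w^\top Zw=\sin2\alpha,\qquad (v')^\top Zw=\sigma\cos2\alpha .
\]
This proves the claim about $S$. For a real unit vector $x$, put $a:=x^\top v'$ and $b:=x^\top w$. Then
\begin{align*}
2x^\top G_{2k}x
&=b^2+\frac{(b^2-a^2)\sin2\alpha+2\sigma ab\cos2\alpha}{n}\\
&\ge b^2-\frac{2|ab|}{n}-\frac{a^2\sin2\alpha}{n}
\ \ge\ -a^2\Bigl(\frac1{n^2}+\frac{\sin2\alpha}n\Bigr).
\end{align*}
Since $a^2\le1$, the bound on $G_{2k}$ follows.
\end{proof}

\paragraph{Chaining the blocks.}
Set
\[
m:=q^2,\qquad n:=4q,\qquad \alpha:=\arcsin\frac1{3q}.
\]
Let $e_0,\ldots,e_m$ be the standard basis of $\R^{m+1}$, and let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs. Start with $v_0:=e_0$. For $j=1,\ldots,m$, play the block with $(v,e,\sigma)=(v_{j-1},e_j,\sigma_j)$. Denote its total by $S_j$ and its vector $v'$ by $v_j$. By induction $v_j\in\operatorname{span}\{e_0,\ldots,e_j\}$, so $v_{j-1}$ is orthogonal to $e_j$ as required.

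\begin{proof}[Proof of \Cref{thm:lower}]
The sequence has length $T=q^2(8q+1)\le9q^3$ and ends with a zero loss.

In the first round of block $j$, the past losses and $v_{j-1}$ depend only on $\sigma_1,\ldots,\sigma_{j-1}$. The effective loss therefore has conditional mean zero, and we take $\delta_t=0$. In the other rounds we use the bounds of \Cref{lem:block}, which hold for all signs. Altogether,
\[
\sum_{t=1}^T\delta_t=\frac m2\Bigl(\sin2\alpha+\frac1n\Bigr).
\]

Next we evaluate $L_T$ at $v_m$. The vector $v_m-(\cos\alpha)^{m-j}v_j$ lies in $\operatorname{span}\{e_{j+1},\ldots,e_m\}$, on which $S_j$ vanishes. Bernoulli's inequality gives $(\cos\alpha)^{2m}\ge1-m\sin^2\alpha=8/9$. By \Cref{lem:block},
\[
\lmin(L_T)\le\sum_{j=1}^mv_m^\top S_jv_m=-\sin2\alpha\sum_{j=1}^m(\cos\alpha)^{2(m-j)}\le-\frac89\,m\sin2\alpha .
\]
Finally, $\sin2\alpha\ge\frac2{3q}\sqrt{8/9}\ge\frac5{8q}$. The gap is therefore at least
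\[
m\Bigl(\frac7{18}\sin2\alpha-\frac1{2n}\Bigr)\ge q^2\Bigl(\frac{35}{144q}-\frac1{8q}\Bigr)=\frac{17q}{144}\ge\frac q9.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in \Cref{thm:main}]
Take $q=\lfloor\sqrt{d-1}\rfloor$. Then $q^2+1\le d$ and $9q^3\le T$. Also $(q+1)^2\ge d$, so $q\ge\sqrt d/2$. Apply \Cref{thm:lower} and pad the sequence with zeros.
\end{proof}

\subsection{A lower bound for every horizon}

\begin{theorem}\label{thm:tensor}
If $q,N\ge1$ are integers with $(q^2+1)^N\le d$ and $9q^3N\le T$, then $\Val(d,T)\ge qN/9$.
\end{theorem}
\begin{proof}
Play $N$ independent copies of the sequence from \Cref{thm:lower}, one after another, on the space $(\R^{q^2+1})^{\otimes N}$. A loss $C$ of copy $i$ is played as $I\otimes\cdots\otimes C\otimes\cdots\otimes I$, with $C$ in position $i$. This embedding preserves the operator norm, the identity and the semidefinite order.

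Each copy ends with a zero loss, so the effective losses of the whole sequence are the embedded effective losses of the copies. By independence, their conditional means satisfy \Cref{def:hard} with the same numbers $\delta_t$.

Let $x_i$ be a unit bottom eigenvector of the total effective loss of copy $i$. The quadratic form of the overall total at $x_1\otimes\cdots\otimes x_N$ is the sum of the $N$ smallest eigenvalues, one from each copy. The gaps therefore add up to $qN/9$. Padding with zeros completes the proof.
\end{proof}

With $q$ of order $r$, the largest admissible $N$ makes $qN$ of order $\min\{r\log d/\log r,\ T/r^2\}$. These are the two main terms of \Cref{thm:high}, and balancing them gives \Cref{thm:rate}. \Cref{app:rate} carries out this calculation, including the boundary cases.

\subsection{A lower bound for stable smoothing}

\begin{proof}[Proof of \Cref{cor:smoothing}]
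The existence claim is \Cref{lem:resolvent}. For the lower bound, we may assume that $D:=\sup_L|F(L)-\lmin(L)|$ is finite. We show that $F$ is a $0$-stable soft minimum.

By concavity, $\ip{\nabla F(L)}G\ge(F(L+sG)-F(L))/s$ for all $s>0$. The right side tends to $\lmin(G)$ as $s\to\infty$. Taking $G=\pm I$, and then $G\succeq0$, shows that $P_L=\nabla F(L)\in\D_d$. Property (S2) is the hypothesis on $F$.

For (S1), fix a unit vector $x$ and put $G:=xx^*$. Since $d\ge2$, we have $|\lmin(L+sG)|\le\|L\|$ for all $s\ge0$. So the concave function $s\mapsto F(L+sG)$ is bounded on $[0,\infty)$, and its derivative tends to zero. Therefore
\[
x^*P_Lx=\int_0^\infty H_{L+sG}[G]\dd s .
\]
If $\|L-L'\|\le1$, comparing the integrands for $L'$ and $L$ gives $P_{L'}\preceq\frac43P_L$. This implies (S1) with $E=0$.

Since $\Delta(F)\le2D$, \Cref{thm:potential} gives an algorithm with regret at most $2D+2$ at every horizon. By \Cref{thm:main}, $2D+2\ge\sqrt d/18$.
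\end{proof}

\section{Conclusion}
Linear losses and full information do not guarantee a free matrix lunch. Over long horizons the alternating regret is $\Theta(\log d)$ for experts and $\Theta(\sqrt d)$ for density matrices, and \Cref{thm:rate} gives the matrix rate at every horizon. The gap arises because a unit perturbation can move weight of order $1/g^2$ across a spectral gap $g$, which cannot happen when the matrices commute. Warmuth's question is open-ended, and we have not classified all the regret guarantees that extend to matrices. In view of \Cref{cor:smoothing}, natural ones to examine next are those whose vector proofs rely on the multiplicative stability of exponential weights.

\appendix
\section{Deferred proofs}

\subsection{Approximate intertwining}\label{app:filter}

\begin{proof}[Proof of \Cref{lem:filter}]
Let $\varphi(x):=(\max\{0,1-x^2\})^4$. This function is $C^3$, is supported on $[-1,1]$, and has $\varphi(0)=1$. Take spectral decompositions $L=\sum_k\lambda_k\Pi_k$ and $L'=\sum_j\lambda_j'\Pi_j'$, and set
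\[
K:=\sum_{j,k}\varphi\Bigl(\frac{\lambda_j'-\lambda_k}{r}\Bigr)\Pi_j'\Pi_k .
\]
Fix $s\in\R$, and put $\beta:=sr$ and $\varphi_\beta(x):=e^{\beta x}\varphi(x)$. Then $e^{sL'}Ke^{-sL}$ is given by the same sum with $\varphi_\beta$ in place of $\varphi$.

Let $h(y):=\frac1{2\pi}\int\varphi_\beta(x)e^{-\ii xy}\dd x$. We bound this integral directly, and again after three integrations by parts. For an absolute constant $\kappa_0$, this gives
\[
|h(y)|\le\kappa_0(1+|\beta|)^3e^{|\beta|}\min\{1,|y|^{-3}\}\le6\kappa_0e^{2|\beta|}\min\{1,|y|^{-3}\}.
\]
By Fourier inversion, $\varphi_\beta(x)=\int h(y)e^{\ii xy}\dd y$. In particular $\int h=\varphi_\beta(0)=1$, and so
\[
e^{sL'}Ke^{-sL}-I=\int h(y)\bigl(e^{\ii yL'/r}e^{-\ii yL/r}-I\bigr)\dd y .
\]
The derivative of $a\mapsto e^{\ii aL'}e^{-\ii aL}$ is $\ii e^{\ii aL'}(L'-L)e^{-\ii aL}$, which has norm at most one. The matrix in parentheses therefore has norm at most $|y|/r$. Since $\int|y|\min\{1,|y|^{-3}\}\dd y=3$, the lemma holds with $\kappa=18\kappa_0$.
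\end{proof}

\subsection{The minimax rate}\label{app:rate}

\begin{proof}[Proof of \Cref{thm:rate}]
Put $u:=T/\log d$, $\ell:=\log(2+u)$ and $\rho:=(u\ell)^{1/3}$. Then
\[
B=\frac T{\rho^2}=\frac{\rho\log d}{\ell}.
\]
Write $\Gamma:=\min\{T,\sqrt d,B\}$.

\emph{Upper bound.} Every algorithm has regret at most $4T$, and \Cref{thm:main} gives $40\sqrt d$. It remains to prove $\Val(d,T)=O(B)$. If $\rho<r_0$, then $4T\le4r_0^2B$.

Suppose $\rho\ge r_0\ge2$. Then $u\ell\ge8$, which forces $u\ge4$ and $\ell\ge3/2$. Hence $\rho^3=u\ell\ge u+2$, that is, $\log\rho\ge\ell/3$. \Cref{thm:high} with $r=\rho$ gives regret at most $6B+6cB+2$. The additive term is at most $4B$, because $B\ge\rho\log2/(3\log\rho)\ge1/2$.

\emph{Lower bound.} Suppose first that $T<9$. Let $C_t=(-1)^{t-1}\sigma\operatorname{diag}(1,-1,0,\ldots,0)$ for a uniform sign $\sigma$. Then $\E G_1=0$, all later $G_t$ vanish, and $\lmin(L_T)=-1$. So $\Val(d,T)\ge1\ge\Gamma/9$.

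Now let $T\ge9$. Set $a:=\sqrt{d-1}$, $b:=(T/9)^{1/3}$ and $\bar\rho:=\max\{1,\rho\}$; all three are at least one. Choose
\[
q:=\lfloor\min\{a,b,\bar\rho\}\rfloor,\qquad
N:=\left\lfloor\min\left\{\frac{\log d}{\log(q^2+1)},\ \frac T{9q^3}\right\}\right\rfloor .
\]
Since $q\le a$ and $q\le b$, we have $N\ge1$, and \Cref{thm:tensor} applies. We claim that $qN\ge\Gamma/18$. At least one of the following cases occurs.
\begin{itemize}
\item[1.] $q=\lfloor a\rfloor$. Then $q\ge\sqrt d/2$.
\item[2.] $q=\lfloor b\rfloor$ and $b<\bar\rho$. Then $\rho=\bar\rho>b$, so $B\le T/b^2=9b\le18q$.
\item[3.] $q=\lfloor\bar\rho\rfloor$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get
\[
qN\ge\frac12\min\left\{\frac{q\log d}{\log(q^2+1)},\ \frac T{9q^2}\right\}.
\]
The second term is at least $T/(9\bar\rho^2)=\min\{T,B\}/9$. If $\rho\ge1$, then $q\ge\rho/2$ and $q^2+1\le u\ell+1\le(2+u)^2$, so the first term is at least $\rho\log d/(4\ell)=B/4$. If $\rho<1$, then $q=1$ and $u\log2\le u\ell<1$, so the first term is $\log d/\log2>T$.
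\end{itemize}
The claim holds in each case, and therefore $\Val(d,T)\ge\Gamma/162$.
\end{proof}

\end{document}
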